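# A Short Proof of the Risk Bounds for Thresholding with Design-adapted Haar Wavelets

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give an elementary proof of the theorem of Delouille, Franke and von Sachs on soft and hard thresholding with design-adapted Haar wavelets. The regressors are i.i.d. with a density bounded below on their compact interval of support. The errors are i.i.d., centred and independent of the regressors, and they need only finitely many moments, the number depending on the finest resolution. Over $\beta$-Hölder classes, $0<\beta\le1$, and for the original range of resolutions, we obtain the $L_2$-rate $N^{-2\beta/(2\beta+1)}$ for suitable non-random thresholds and $(\log N/N)^{2\beta/(2\beta+1)}$ for thresholds of universal size. For non-empirical norms, either the outer cells must reach the ends of the support or the class must be uniformly bounded. The proof uses no auxiliary design and no Gaussian approximation. It rests on the fact that the noise in a Haar coefficient is a sum of symmetric variables, even when the errors are not symmetric.

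**Key words:** Hölder class, non-Gaussian errors, random signs, stochastic design, wavelet thresholding.

## 1 Introduction

The theory of wavelet thresholding began with equidistant regressors and Gaussian errors ([DJ]). Both assumptions have since been relaxed. For non-Gaussian errors, [Neu] and [NvS] transfer the Gaussian risk bounds by a normal approximation which remains accurate far into the tails. Other error distributions are also studied in [DeJu], and [AH] treats symmetric errors with finitely many moments by truncation, exponential inequalities and normal approximation. For irregular regressors one can apply the ordinary transform to the sorted responses ([Sar], [CB]), warp the basis ([KP]), or orthonormalise with respect to the empirical measure ([Koh]).

Delouille, Franke and von Sachs [DFS] face both difficulties together. They build Haar wavelets on the empirical quantile intervals of the design, and their Theorem 3.1 states that thresholding in this basis has the classical rates over Hölder classes. Smoother bases and autoregressive models were taken up later in [DSS] and [DS]. The delicate feature of the theorem is that it admits thresholds as small as the Gaussian universal threshold, with its constant $\sqrt2$, although the errors need not have exponential moments. Arguments which require a sufficiently large threshold constant therefore do not give the result.

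The proof in [DFS] introduces two auxiliary families of coefficients and compares them with the observed ones in six propositions. It then invokes the strong approximation of [Sak], derives a moderate deviation result, transfers the risk to a Gaussian model, and finishes with results of [DJ] and [Neu]. The authors mention that one could instead condition on the design, as in [Sar], but leave that route because their errors are not Gaussian. We know of no simpler earlier proof of their theorem.

We show that conditioning does suffice. A design-adapted Haar wavelet is positive on exactly as many observations as it is negative. Pairing these observations writes the noise in its coefficient as a sum of independent symmetric differences. Given the sizes of the differences, this is a weighted sum of random signs, and its tail bound already has the Gaussian exponent. The rest is one deterministic inequality and one binomial estimate.

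The individual tools are classical. Conditioning a symmetric sample on its absolute values is the device of Efron [Ef], and the bound for random signs is Hoeffding's [Hoe]. Our Lemma 4.1 is a variant of a deterministic thresholding inequality of Delyon and Juditsky [DeJu], and we integrate a tail bound as in Lemma 2.4 of [AH]. Our contribution is to combine these tools through the pairing. We prove each of them in the form needed, and use no result of the papers above.

Section 2 recalls the basis, and Section 3 states the theorem and relates it to the original formulation. Section 4 states the three lemmas. The proofs are in the Appendix.

## 2 Design-adapted Haar wavelets

### 2.1 The model and the basis

We observe
$$Y_t=m(X_t)+Z_t,\qquad t=1,\dots,N .$$
The $X_t$ are i.i.d. with law $F$ and density $f$ on a compact interval $S$. The $Z_t$ are i.i.d. with mean zero and variance $\sigma^2\in(0,\infty)$, and are independent of $X=(X_1,\dots,X_N)$. Let $F_N$ be the empirical law of the design. The order statistics $X_{(1)}<\dots<X_{(N)}$ are almost surely distinct.

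As in [DFS], let $N=M2^J$ with integers $M$ and $J$, and let $j_0\ge 0$ be a fixed primary level, $j_0<J$. For $j_0\le j\le J$ put $n_j=N2^{-j}$ and define the cells
$$I_{jk}=[X_{((k-1)n_j+1)},\,X_{(kn_j+1)}),\qquad k=1,\dots,2^j,$$
except that the first and last cell of each level extend to the endpoints of $S$. The cells of level $j$ partition $S$, and each contains $n_j$ design points.

In [DFS] the outer cells stop at $X_{(1)}$ and at $X_{(N)}+(X_{(N)}-X_{(1)})/N$. We call this the *truncated* convention and treat it as well.

Set
$$\varphi_{jk}=2^{j/2}1_{I_{jk}},\qquad \psi_{jk}=2^{j/2}\big(1_{I_{j+1,2k-1}}-1_{I_{j+1,2k}}\big),$$
$$\mathcal J_N=\{(j,k): j_0\le j<J,\ 1\le k\le 2^j\},\qquad K=\#\mathcal J_N=2^J-2^{j_0}.$$
In $L_2(F_N)$, the $\varphi_{j_0k}$ and the $\psi_{jk}$ with $(j,k)\in\mathcal J_N$ form an orthonormal basis of the functions which are constant on the cells of level $J$. All sums over $j,k$ below run over $\mathcal J_N$.

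### 2.2 The empirical coefficients

Each empirical wavelet coefficient splits into signal and noise:
$$\widehat\alpha_{jk}=\frac1N\sum_t Y_t\psi_{jk}(X_t)=\theta_{jk}+\rho_{jk},$$
$$\theta_{jk}=\frac1N\sum_t m(X_t)\psi_{jk}(X_t),\qquad \rho_{jk}=\frac1N\sum_t Z_t\psi_{jk}(X_t).$$
With $\varphi_{j_0k}$ in place of $\psi_{jk}$ we get the scaling coefficients $\widehat s_k=b_k+r_k$. By orthonormality,
$$E(\rho_{jk}^2\mid X)=E(r_k^2\mid X)=\sigma^2/N. \tag{1}$$
The function
$$m_J=\sum_k b_k\varphi_{j_0k}+\sum_{j,k}\theta_{jk}\psi_{jk}$$
is the orthogonal projection of $m$ in $L_2(F_N)$ onto the span of the basis. On each cell of level $J$ it equals the average of the $M$ values $m(X_t)$ in that cell.

## 3 The threshold estimator and its risk

### 3.1 Assumptions and statement of the theorem

**(H1)** The density satisfies $f\ge c>0$ almost everywhere on $S$.

**(H2)** For some $0<\beta\le1$ and $L>0$, the function $m$ belongs to
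$$\mathcal F=\{m:\ |m(x)-m(y)|\le L|x-y|^\beta\ \text{ for all }x,y\in S\}.$$

**(H3)** The finest level satisfies $2^J\asymp N^{1-\delta}$, where $0<\delta\le 2\beta/(2\beta+1)$.

**(H4)** $EZ_1^{4p}<\infty$ for some integer $p\ge 2(1-\delta)/(3\delta)$.

Let $\eta(y,\lambda)$ be the hard rule $y1\{|y|\ge\lambda\}$ or the soft rule $\operatorname{sgn}(y)(|y|-\lambda)_+$. For thresholds $\lambda_{jk}\ge0$ the estimator is
$$\widehat m=\sum_k\widehat s_k\varphi_{j_0k}+\sum_{j,k}\eta(\widehat\alpha_{jk},\lambda_{jk})\,\psi_{jk}.$$
Fix any $C_0>0$ and write
$$\lambda_-=\sigma\sqrt{\frac{1.9\log K}{N}},\qquad \lambda_+=C_0\sqrt{\frac{\log N}{N}},\qquad R_N=\Big(\frac{\log N}{N}\Big)^{2\beta/(2\beta+1)} .$$
Throughout, the constants in $O(\cdot)$ do not depend on $N$, $j$, $k$ or $m\in\mathcal F$.

**Theorem 3.1** *Assume (H1)–(H4). Let $\|\cdot\|$ be the norm of $L_2(\mu)$, where $\mu$ is $F_N$, $F$ or Lebesgue measure on $S$.*

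*(i) Take non-random thresholds with $\lambda_{jk}=0$ for $2^j\le N^{1/(2\beta+1)}$ and $\lambda_{jk}\ge\lambda_-$ otherwise. Then*
$$\sup_{m\in\mathcal F}E\|\widehat m-m\|^2=O\big(N^{-2\beta/(2\beta+1)}\big).$$

*(ii) Take thresholds, possibly depending on the data, with*
$$\sigma\sqrt{2\log K/N}\le\lambda_{jk}\le\lambda_+ . \tag{2}$$
*Then*
$$\sup_{m\in\mathcal F}E\|\widehat m-m\|^2=O(R_N).$$
*The same holds if (2) is weakened to the requirement that, uniformly over $\mathcal F$,*
$$\sum_{j,k}P(\lambda_{jk}<\lambda_-)=O\big((N/\log N)^{1/(2\beta+1)}\big),\qquad \sum_{j,k}P(\lambda_{jk}>\lambda_+)=O(R_N). \tag{3}$$

*(iii) Under the truncated convention, (i) and (ii) hold unchanged for $\mu=F_N$. For the other two measures they hold with the supremum taken over those $m\in\mathcal F$ with $\sup_S|m|\le B$, for any fixed $B$.*

### 3.2 Relation to the original statement

Theorem 3.1 of [DFS] assumes more than (H1)–(H4): that $1/2<\beta<1$, that $f$ is continuous, that $m$ has bounded variation, and that all moments of the errors exist. Their range (23) for $\delta$ lies within (H3). Their part (i) concerns optimally chosen non-random thresholds, so it follows from the explicit choice in our part (i). The condition in their part (ii) is exactly (2).

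In their Section 5.2 the inequalities (2) are allowed to fail with small probability. The probabilities of falling below $a_N\sigma\sqrt{2\log(CK)/N}$, where $a_N\to1$, must sum to $O(N^\nu)$ with $\nu<1/(2\beta+1)$. The probabilities of exceeding $\lambda_+$ must sum to $O(N^{-2\beta/(2\beta+1)})$. Since that lower level eventually exceeds $\lambda_-$, these conditions imply (3).

The bound $B$ in (iii) is not written in [DFS], but it cannot be omitted. The truncated estimator vanishes to the left of $X_{(1)}$. If $m$ equals a constant $b$ on $S$, its risk in $L_2(F)$ is therefore at least $b^2/(N+1)$, which is unbounded in $b$. The Lebesgue risk is unbounded for the same reason.

## 4 Three elementary bounds

### 4.1 The error in one coefficient

The first bound is deterministic, so it applies however the thresholds depend on the data.

**Lemma 4.1** *For all real $\theta,\rho$ and all $\lambda\ge0$,*
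$$\big(\eta(\theta+\rho,\lambda)-\theta\big)^2\le 400\min(\theta^2,\lambda^2)+9\rho^2\,1\{|\rho|\ge0.9\lambda\}.$$

### 4.2 The design

We never need to locate the empirical quantiles. It is enough to know that no cell is too large.

**Lemma 4.2** *The event $G=\{F(I_{Jk})\le4\cdot2^{-J}\text{ for all }k\}$ satisfies $P(G^c)\le N(2/e)^M$.*

### 4.3 The noise

The last bound replaces the Gaussian approximation.

**Lemma 4.3** *Under (H3) and (H4),*
$$\sum_{j,k}E\big[\rho_{jk}^2\,1\{|\rho_{jk}|\ge0.9\lambda_-\}\big]=O(N^{-2/3}).$$

Since $\beta\le1$, we have $N^{-2/3}\le N^{-2\beta/(2\beta+1)}$, so this term is within both rates of the theorem.

### 4.4 Concluding remarks

The comparison of designs in Proposition 4.5 of [DFS] needs $\beta>1/2$ and $\delta>1/4+\beta/(2\beta+1)$. Both restrictions disappear with the comparison itself. In that range $\delta>1/2$, so (H4) asks only for a fourth moment.

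Our argument does depend on the Haar basis and on the errors being identically distributed, since these make the paired differences symmetric. It makes no claim about smoother bases or heteroscedastic errors, which also lie outside Theorem 3.1 of [DFS].

## 5 Appendix

### 5.1 Proofs of the results of Section 4

**Proof of Lemma 4.1:**
Put $\Delta=\eta(\theta+\rho,\lambda)-\theta$. Both rules satisfy $|\eta(y,\lambda)-y|\le\lambda$, so $|\Delta|\le\lambda+|\rho|$. There are three cases.

- If $|\rho|\ge0.9\lambda$, then $|\Delta|\le3|\rho|$.
- If $|\rho|<0.9\lambda$ and $|\theta|\ge0.1\lambda$, then $|\Delta|\le2\lambda\le20\min(|\theta|,\lambda)$.
- If $|\rho|<0.9\lambda$ and $|\theta|<0.1\lambda$, then $\eta(\theta+\rho,\lambda)=0$, so $|\Delta|=|\theta|=\min(|\theta|,\lambda)$. $\square$

**Proof of Lemma 4.2:**
Divide $S$ into $2^{J-1}$ non-random intervals, each of $F$-mass $2\cdot2^{-J}=2M/N$. A cell $I_{Jk}$ of mass greater than $4\cdot2^{-J}$ contains one of these intervals, which then holds at most $M$ design points. The number $T$ of design points in a given interval is binomial with parameters $N$ and $2M/N$. By Markov's inequality,
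$$P(T\le M)\le2^M\,E\,2^{-T}=2^M(1-M/N)^N\le(2/e)^M .$$
Summing over the $2^{J-1}\le N$ intervals gives the claim. $\square$

**Proof of Lemma 4.3:**
Fix $(j,k)\in\mathcal J_N$ and condition on $X$ throughout. None of the bounds will depend on $X$. Put
$$n=n_j,\qquad \xi=\sqrt N\rho_{jk}/\sigma,\qquad u_0=0.9^2\cdot1.9\log K=1.539\log K .$$
It suffices to show
$$E\big[\xi^21\{\xi^2\ge u_0\}\big]=O(K^{-2/3}), \tag{4}$$
because the sum in the lemma is then $O(K^{1/3}/N)$, and $K\le N$.

*Pairing.* Match the $n/2$ observations on which $\psi_{jk}$ is positive with the $n/2$ on which it is negative. Let $D_1,\dots,D_{n/2}$ be the differences of the errors within the pairs. They are independent copies of $Z_1-Z_2$, and $\xi=\sum_iD_i/(\sigma\sqrt n)$.

The $D_i$ are symmetric, and (4) concerns only the law of $\xi$. We may therefore insert independent fair signs $\varepsilon_i$, independent of $D=(D_i)$, and take
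$$\xi=\frac1{\sigma\sqrt n}\sum_i\varepsilon_iD_i,\qquad V:=E(\xi^2\mid D)=\frac1{\sigma^2n}\sum_iD_i^2 .$$

*The event $V\le1.1$.* From $\cosh x\le e^{x^2/2}$ we get $E(e^{s\xi}\mid D)\le e^{s^2V/2}$. On this event, Markov's inequality with $s=\pm\sqrt u/1.1$ gives $P(\xi^2\ge u\mid D)\le2e^{-u/2.2}$ for all $u\ge0$. Hence
$$
\begin{aligned}
E\big[\xi^21\{\xi^2\ge u_0\}\mid D\big]&=u_0P(\xi^2\ge u_0\mid D)+\int_{u_0}^\infty P(\xi^2\ge u\mid D)\,du\\
&\le2(u_0+2.2)\,e^{-u_0/2.2}.
\end{aligned}
$$
This is $O(K^{-2/3})$, because $1.539/2.2>2/3$.

*The event $V>1.1$.* Here $V\le11(V-1)\le1.1\,\big(10(V-1)\big)^{2p}$, so
$$E\big[\xi^21\{V>1.1\}\big]=E\big[V1\{V>1.1\}\big]\le1.1\cdot10^{2p}\,E(V-1)^{2p}.$$
Now $V-1$ is the average of the $n/2$ centred i.i.d. variables $W_i=D_i^2/(2\sigma^2)-1$. In the expansion of $E(\sum_iW_i)^{2p}$, a term vanishes unless each of its indices occurs at least twice. This leaves $O(n^p)$ terms. By Hölder's inequality each is at most $EW_1^{2p}$, which is finite by (H4). Since $n\ge M\asymp N^\delta$ and $\delta p\ge\frac23(1-\delta)$,
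$$E(V-1)^{2p}=O(n^{-p})=O(N^{-\delta p})=O(K^{-2/3}).$$
The two events together give (4). $\square$

### 5.2 Proof of Theorem 3.1

By (H1), Lebesgue measure on $S$ is at most $F/c$. We may therefore assume that $\mu$ is $F$ or $F_N$.

*Reduction to the coefficients.* Put $\Delta_{jk}=\eta(\widehat\alpha_{jk},\lambda_{jk})-\theta_{jk}$. By orthonormality,
$$Q:=\|\widehat m-m_J\|^2_{L_2(F_N)}=\sum_kr_k^2+\sum_{j,k}\Delta_{jk}^2 .$$
The function $\widehat m-m_J$ is constant on the cells $I_{Jk}$, which have $F_N$-mass $2^{-J}$. Thus
$$\|\widehat m-m\|^2\le2\Big(2^J\max_k\mu(I_{Jk})\Big)Q+2\sup_S|m-m_J|^2. \tag{5}$$

Let $\omega_j$ be the largest oscillation of $m$ on a cell of level $j$. The function $m_J$ is a cellwise average of values of $m$. Also $\int\psi_{jk}\,dF_N=0$ and $\int|\psi_{jk}|\,dF_N=2^{-j/2}$. Therefore
$$\sup_S|m-m_J|\le\omega_J,\qquad|\theta_{jk}|\le2^{-j/2}\omega_j .$$

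For every design, $\omega_j\le L|S|^\beta$. Lemma 4.1 and (1) then give $E(Q\mid X)=O(N)$, and (5) gives $E(\|\widehat m-m\|^2\mid X)=O(N^2)$. The event $G$ depends only on $X$. By Lemma 4.2, its complement contributes $O(N^3(2/e)^M)$ to the risk, which is $O(N^{-1})$ since $M\asymp N^\delta$.

A cell of level $j$ is a union of $2^{J-j}$ cells of level $J$. On $G$ it therefore has $F$-mass at most $4\cdot2^{-j}$, and length at most $4\cdot2^{-j}/c$. With $A=L(4/c)^\beta$ we obtain
$$\omega_j\le A2^{-j\beta},\qquad\theta_{jk}^2\le A^22^{-j(2\beta+1)}\qquad\text{on }G. \tag{6}$$
So on $G$ the right side of (5) is at most $8Q+2A^22^{-2J\beta}$. We have $2^{-2J\beta}=O(N^{-2\beta/(2\beta+1)})$ by (H3), and $E\sum_kr_k^2=2^{j_0}\sigma^2/N$ by (1). Hence, for any thresholds,
$$E\|\widehat m-m\|^2\le8\sum_{j,k}E\big[\Delta_{jk}^21_G\big]+O\big(N^{-2\beta/(2\beta+1)}\big). \tag{7}$$
Summing a geometric series in (6) also shows that, for $h\ge1$,
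$$\sum_{j,k:\ 2^j>h}\theta_{jk}^2=O(h^{-2\beta})\qquad\text{on }G. \tag{8}$$

*Part (i).* Let $h=N^{1/(2\beta+1)}$. There are at most $2h$ indices with $2^j\le h$, and for them $\Delta_{jk}=\rho_{jk}$. For the others $\lambda_{jk}\ge\lambda_-$, and we apply Lemma 4.1, then (8) and Lemma 4.3. This gives
$$\sum_{j,k}E\big[\Delta_{jk}^21_G\big]\le\frac{2h\sigma^2}N+O(h^{-2\beta})+O(N^{-2/3})=O\big(N^{-2\beta/(2\beta+1)}\big).$$
With (7), this proves (i).

*Part (ii).* Under (2) both sums in (3) vanish, so we assume only (3). Let $h=(N/\log N)^{1/(2\beta+1)}$, so that $h^{-2\beta}=R_N$ and $h\lambda_\pm^2=O(R_N)$. On $G$, the two terms of Lemma 4.1 satisfy
$$\min(\theta_{jk}^2,\lambda_{jk}^2)\le\min(\theta_{jk}^2,\lambda_+^2)+A^2\,1\{\lambda_{jk}>\lambda_+\},$$
$$\rho_{jk}^21\{|\rho_{jk}|\ge0.9\lambda_{jk}\}\le\rho_{jk}^21\{|\rho_{jk}|\ge0.9\lambda_-\}+\lambda_-^2\,1\{\lambda_{jk}<\lambda_-\}.$$
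Multiply by $1_G$, sum over $\mathcal J_N$ and take expectations. By (8) and (3), the first line contributes at most
$$2h\lambda_+^2+O(h^{-2\beta})+O(R_N)=O(R_N).$$
By Lemma 4.3 and (3), the second contributes
$$O(N^{-2/3})+O(h\lambda_-^2)=O(R_N).$$
With (7), this proves (ii).

*Part (iii).* The two conventions give the same coefficients. The truncated estimator equals $\widehat m$ on $[X_{(1)},X_{(N)}]$, and at every other point of $S$ it equals $\widehat m$ or $0$. The loss in $L_2(F_N)$ is thus unchanged. By exchangeability, a new draw from $F$ falls outside $[X_{(1)},X_{(N)}]$ with probability $2/(N+1)$. The risk in $L_2(F)$ therefore increases by at most $2B^2/(N+1)$, which is within both rates. $\square$
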